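\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[The number of modes controlling a fluid]{A Logarithmic Law for the Worst-Case Number of Modes Controlling a Fluid on an Analytic Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Navier--Stokes and Euler systems on a closed oriented Riemannian surface of genus $\gamma\ge2$. They are forced along finitely many modes, that is, fields whose stream functions are Laplace eigenfunctions. For each $n\ge5$ we construct an analytic surface of genus $1+(n-4)2^{n-3}$ which no $n-1$ modes control. Conversely, for every analytic metric, at most $\log_2\gamma+15$ suitably chosen modes give approximate controllability and solid controllability in projections, in any time. The worst case among analytic surfaces of genus between $2$ and $\gamma$ is therefore $(1+o(1))\log_2\gamma$ modes. If harmonic fields may also be forced, five of them and three modes suffice for every smooth metric.
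\end{abstract}
\maketitle

\section{Introduction}

We ask how many forced modes are needed to control an incompressible fluid filling a closed Riemannian surface $M$. The motion obeys
\begin{equation}\label{ns}
\partial u/\partial t+\nabla_uu+\nabla p=\nu\Delta u+\sum_{j=1}^rv_j(t)f_j(x),\qquad \divv u=0 .
\end{equation}
This is the Navier--Stokes (NS) system if $\nu>0$ and the Euler system if $\nu=0$. The controls $v_j$ are arbitrary bounded measurable functions. A field $f_j$ is a \emph{mode} if its stream function is a nonconstant eigenfunction of the Laplace--Beltrami operator.

Agrachev and Sarychev \cite{AS05,AS06} proved that four modes control the flat square torus. Rodrigues \cite{Ro} treated the rectangle, and three-dimensional versions followed \cite{Sh,PR}. The paper \cite{AS07}, which is our starting point, poses the problem on a Riemannian surface. It obtains controllability with five modes on the round sphere and with eight on a generic analytic disc, and it indicates extensions to generic metrics on the torus and the sphere. More recent work on the torus uses specially designed localized forces in place of modes \cite{P1,P2}. On an arbitrary closed surface, Coron and Fursikov \cite{CF} control the NS system by an infinite-dimensional space of localized forces.

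The results of \cite{AS07} suggest that genericity might be dropped and that a fixed small number of modes might control every surface. We show that no fixed number does, and we find the true rate of growth. Let $m(\gamma)$ be the least number such that every analytic surface of genus between $2$ and $\gamma$ is controlled by that many of its modes. Here control includes both approximate controllability and solid controllability in projections (Definition~\ref{ctrl}). Then
\begin{equation}\label{law}
\log_2\gamma-\log_2\log_2\gamma+2\ \le\ m(\gamma)\ \le\ \log_2\gamma+15\qquad(\gamma\ge5).
\end{equation}
The modes depend on the surface and need not be the lowest ones. They do not depend on the viscosity or on the time. We know of no earlier bound of either kind in terms of the genus.

The lower bound (Section~\ref{lower}) comes from symmetry, an obstruction familiar on the torus \cite{AS06,HM}. Most of the work goes into the upper bound (Section~\ref{upper}), which shows that all other obstructions together cost at most seven modes. The restriction to modes matters. If harmonic fields, which have no stream function, are admitted as forces, then eight controls suffice on every smooth surface of genus $\ge2$ (Section~\ref{smooth}).

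On a general surface the Lie brackets used in \cite{AS07} cannot be computed explicitly, and we argue differently. The directions in which the state can be moved instantly form a space invariant under the Euler flows linearized at the forced modes. A shifted sum of squares of the generators of these flows behaves like a harmonic oscillator. Its lowest spectral projector has rank one and preserves that space. After one more mode is added, the space must contain the ground states, which are wave packets of arbitrarily high frequency (Section~\ref{packets}). The Reynolds stresses of these packets lead to a controllability criterion (Section~\ref{criterion}).

Several ingredients are borrowed. The extensions of Section~\ref{ext} follow \cite{JK,AS06,GHM}. The oscillator approximation is that of \cite{Si}, and the use of rank-one operators is classical in the theory of invariant subspaces \cite{RR}. Spreading a local control by potential flows is Coron's idea \cite{Co,CF}. Averaging the stresses of waves to annihilate the strain of a dual field also appears in \cite{P3}.

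\section{NS/Euler system on a closed surface. Definitions and problem setting}

\subsection{The equation}
Throughout, $M$ is a closed connected oriented smooth Riemannian surface of genus $\gamma\ge2$, and $J$ is the rotation by a right angle. Let $V^s$ be the space of divergence-free fields of Sobolev class $H^s$, with norm $\|\cdot\|_s$. We take $\|u\|_1^2=\|u\|_0^2+\|\curl u\|_0^2$. The $L_2$ pairing $\langle\cdot,\cdot\rangle$ identifies $V^{-1}$ with the dual of $V^1$.

A divergence-free field is uniquely the sum of an \emph{exact} field $J\nabla\psi$ and a \emph{harmonic} field, one with zero curl. The stream function $\psi$ is normalized to have mean zero. The modes span a $C^\infty$-dense subspace of the smooth exact fields. We work with the velocity equation, so the harmonic part is controlled too.

Let $P$ be the Leray projector, $\Delta\le0$ the Hodge Laplacian, and $B(u,w)=-\frac12P(\nabla_uw+\nabla_wu)$. Then (\ref{ns}) reads
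\begin{equation}\label{nsb}
\dot u=B(u,u)+\nu\Delta u+\sum_jv_j(t)f_j .
\end{equation}
For $\nu\ge0$, smooth divergence-free $f_j$ and $u(0)\in V^3$, there is a unique global solution in $V^3$. On a finite time interval it is bounded in $V^3$, uniformly for bounded sets of data and controls (see \cite[Ch.~17]{Ta}).

A field $h$ is \emph{steady} if $B(h,h)=0$. Modes and harmonic fields are steady, since $\nabla_hh=(\curl h)Jh+\nabla|h|^2/2$. For smooth divergence-free $h$ put $L_h=2B(h,\cdot)$. Since $[h,u]$ is divergence-free,
\begin{gather}
L_hu=-[h,u]-2P\nabla_uh=-\nabla_hu+(1-2P)\nabla_uh,\label{L}\\
\curl L_hu=-h(\curl u)-u(\curl h).\label{curlL}
\end{gather}
By the first expression, $L_h$ generates a strongly continuous group on each $V^s$. The second extends $L_h$ to all vector fields, as $-\nabla_h$ plus a pseudodifferential operator of order $0$.

For a divergence-free $\mu$, the symmetric part $\Def\mu$ of $\nabla\mu$ is traceless, and
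\begin{equation}\label{def}
\langle\mu,B(u,u)\rangle=\langle\Def\mu,u\otimes u\rangle .
\end{equation}

\begin{lem}[stability]\label{stab}
Let $u$ solve (\ref{nsb}). Let $\tilde u$ be bounded in $V^3$ and solve the same equation with an additional term $\rho\in L_1(0,T;V^1)$. Then
$$\|u(t)-\tilde u(t)\|_1\le e^{C\int_0^t\|\tilde u\|_3}\Big(\|u(0)-\tilde u(0)\|_1+\int_0^t\|\rho\|_1\Big).\ \Box$$
\end{lem}

\begin{proof}
The difference $d=u-\tilde u$ and $\omega=\curl d$ satisfy
$$\dot d=-P(\nabla_ud+\nabla_d\tilde u)+\nu\Delta d-\rho,\qquad \dot\omega=-u(\omega)-d(\curl\tilde u)+\nu\Delta\omega-\curl\rho .$$
Multiply by $d$ and $\omega$ respectively. Transport by $u$ contributes nothing, and the viscous terms are nonpositive. Now use $\|\nabla\tilde u\|_{L_\infty}+\|\nabla\curl\tilde u\|_{L_4}\le C\|\tilde u\|_3$, $\|d\|_{L_4}\le C\|d\|_1$ and Gronwall's lemma.
\end{proof}

\subsection{Controllability}
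For a fixed initial state, let $E_T:v(\cdot)\mapsto u(T)$ be the end-point map. It is continuous from $L_\infty$ to $V^1$ by Lemma~\ref{stab}.

\begin{definition}\label{ctrl}
The fields $f_1,\dots,f_r$ \emph{control} $M$ if the following hold for all $\nu\ge0$, $T>0$ and $u(0)\in V^3$.

i) (Approximate controllability.) The image of $E_T$ is dense in $V^1$.

ii) (Solid controllability in projections.) Let $\Pi^{\mathcal L}$ be a continuous projection of $V^1$ onto a finite-dimensional subspace $\mathcal L\subset V^3$, and let $S\subset\mathcal L$ be bounded. Then there is a compact set of controls on which $\Pi^{\mathcal L}\circ E_T$ covers $S$, and so does every continuous map into $\mathcal L$ uniformly close enough to it. $\Box$
\end{definition}

These are the notions of \cite{AS07}. In particular, i) includes $L_2$-approximation of the vorticity.

\subsection{Problem setting}
We address two questions.
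\begin{itemize}
\item How many modes may be necessary to control a surface?
\item How many are always sufficient, given the genus?
\end{itemize}

\section{Lie extensions: the cone of compatible directions}\label{ext}

Fix $\nu\ge0$ and the forced fields. A \emph{family} is a map $a:Q\to V^3$ on a compact metric space which is bounded in $V^3$ and continuous in $V^1$. For two families on $Q$ we write $a\rightsquigarrow b$ if, for every $\eps>0$, there are a time $t\in(0,\eps)$ and controls $v_q\in L_\infty(0,t)$, continuous in $q$, which steer each $a(q)$ to within $\eps$ of $b(q)$ in $V^1$.

Such steering procedures can be composed with each other and with free motion. Indeed, fix the controls of the later stage first. By Lemma~\ref{stab}, its end point is Lipschitz in $V^1$ under perturbations of the initial point, uniformly in $q$. The accuracy of the earlier stage is chosen afterwards. In particular, $\rightsquigarrow$ is transitive.

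\begin{definition}
A field $h\in V^3$ is \emph{compatible} if $a\rightsquigarrow a+\tau h$ for every family $a$ and every continuous $\tau:Q\to[0,\infty)$. We denote the set of compatible fields by $\CC$ and put
$$\EE=\CC\cap(-\CC),\qquad \CC^*=\{\mu\in V^{-1}:\langle\mu,h\rangle\ge0\ \text{for all }h\in\CC\}.\ \Box$$
\end{definition}

The set $\CC$ is a convex cone, closed in $V^3$ for the $V^1$ topology. By the Hahn--Banach theorem,
\begin{equation}\label{HB}
\EE=\{h\in V^3:\langle\mu,h\rangle=0\ \text{for all }\mu\in\CC^*\}.
\end{equation}

\begin{proposition}[extensions]\label{lie}
i) The forced fields belong to $\EE$.

ii) If $h\in\EE\cap V^4$, then $B(h,h)\in\CC$.

iii) If $h\in\EE$ is smooth and $B(h,h)\in\EE$, then $e^{tL_h}$ preserves $\CC$ and $\EE$, and $e^{tL_h^*}$ preserves $\CC^*$, for all $t\in\R$. $\Box$
\end{proposition}

\begin{proof}
i) Apply the force $\pm\eps^{-1}\tau f_j$ for time $\eps$, and compare with $\tilde u=a\pm(t/\eps)\tau f_j$. Lemma~\ref{stab} gives an error $O(\eps)$.

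ii) Add $(\tau/\eps)^{1/2}h$ to the state, move freely for time $\eps$, and subtract the same field. During the free motion, compare with
$$\tilde u=a+(\tau/\eps)^{1/2}h+(t/\eps)\tau B(h,h).$$
Both $\|\tilde u\|_3$ and $\|\rho\|_1$ are $O(\eps^{-1/2})$, so the error is $O(\eps^{1/2})$.

iii) Let $\Phi_t$ be the flow of the affine equation $\dot z=L_hz+\nu\Delta h$. We claim that $a\rightsquigarrow\Phi_t(a)$ for $t>0$. Take a large $R$, and then $\theta=t/(Rn)$ with $n$ so large that $\theta R^2\le1/R$. Add $Rh$ to the state. Then alternate, $n$ times, free motion of duration $\theta$ and translation by $-\theta R^2B(h,h)\in\EE$. Compare with
$$\tilde u(s)=Rh+\Phi_{Rs}(a)+(s-k\theta)R^2B(h,h),\qquad k\theta\le s<(k+1)\theta ,$$
which undergoes the same jumps. Here $\|\tilde u\|_3=O(R)$, $\|\rho\|_1=O(1)$, and the total duration is $t/R$. The error is therefore $O(1/R)$. Subtracting $Rh$ proves the claim.

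Replacing $h$ by $-h$ gives the claim for $t<0$. The assertion now follows from the identity $\Phi_t(\Phi_{-t}(a)+\tau g)=a+\tau e^{tL_h}g$, applied to $g\in\CC$.
\end{proof}

\begin{proposition}\label{dual}
If $\CC^*=\{0\}$ for every $\nu\ge0$, then the forced fields control $M$. $\Box$
\end{proposition}

\begin{proof}
By (\ref{HB}), $\EE=V^3$. The difference of two families is a uniform $V^1$-limit of continuous maps into finite-dimensional spaces of smooth fields. Hence $a\rightsquigarrow b$ for all families $a,b$ on the same space.

Let $u^0(s)$, $s\in[0,T]$, be the free trajectory from the initial state, and let $b$ be a family on $Q$. Regard both as families on $[0,T]\times Q$. We obtain a time $t<T$ and controls steering $u^0(s)$ close to $b(q)$ for all $s,q$. Move freely until $s=T-t$ and then apply these controls. This gives controls $v_q$, continuous in $q$, with $E_T(v_q)$ uniformly as close to $b(q)$ as we wish. Property i) follows.

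For ii), let $Q\subset\mathcal L$ be a closed ball containing the $1$-neighborhood of $S$, and let $b(q)=q$. Arrange that $|\Pi^{\mathcal L}E_T(v_q)-q|<1/2$. If a continuous map $\Psi$ is within $1/2$ of $\Pi^{\mathcal L}\circ E_T$ on $\{v_q\}$, then $|\Psi(v_q)-q|<1$. By Brouwer's theorem, $\Psi$ covers $S$.
\end{proof}

\section{Wave packets in invariant subspaces}\label{packets}

Let $f_1,\dots,f_m$ be smooth divergence-free fields, and write $L_j=L_{f_j}$. Their \emph{symbol map} is
$$\sigma=(\sigma_{f_1},\dots,\sigma_{f_m}):T^*M\to\R^m,\qquad \sigma_f(x,\xi)=\xi(f(x)).$$

\begin{definition}
A covector $\zeta_*=(x_*,\xi_*)$ is \emph{simple} for $f_1,\dots,f_m$ if $d\sigma$ is injective at $\zeta_*$, and if $\sigma(\zeta_k)\to\sigma(\zeta_*)$ implies $\zeta_k\to\zeta_*$ for every sequence in $T^*M$. $\Box$
\end{definition}

In this case $\xi_*\ne0$, the $f_j$ span $T_{x_*}M$, and $\sigma(\zeta_*)\neq0$.

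\begin{proposition}[wave packets]\label{wp}
Let $\zeta_*$ be simple. There are a mode $f$ and a neighborhood $\ZZ$ of $\zeta_*$ with the following property. Let $F\subset V^{15}$ be a closed subspace which contains $f$ and is invariant under all the groups $e^{tL_j}$. Let $(x,\xi)\in\ZZ$, and let $e\in T_xM$ be a unit vector with $\xi(e)=0$. Then the complexification of $F$ contains fields $u_N$ such that, as $N\to\infty$:

i) $\re(u_N\otimes\bar u_N)\to(e\otimes e)\,\delta_x$ weakly as measures;

ii) $\|\chi u_N\|_2\to0$ for every smooth function $\chi$ vanishing near $x$. $\Box$
\end{proposition}

The proof occupies the rest of this section.

\subsection{A harmonic oscillator}
Near $\zeta_*$ the map $\sigma$ is bi-Lipschitz onto its image, and elsewhere it stays away from $\sigma(\zeta_*)$. So there are $\delta>0$ and a connected neighborhood $\ZZ$ of $\zeta_*$ such that
$$|\sigma(y,\eta)-\sigma(x,\xi)|\ge\delta\dist(y,x)\qquad\text{for }(x,\xi)\in\ZZ,\ (y,\eta)\in T^*M .$$
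For $\zeta=(x,\xi)\in\ZZ$ and real $N\ge1$ put $c=N\sigma(\zeta)$. Every complex function or vector field $w$ of class $C^1$ satisfies
\begin{equation}\label{pt}
\sum_j|\nabla_{f_j}w-ic_jw|^2\ge\delta^2N^2\dist(\cdot,x)^2|w|^2 .
\end{equation}
Indeed, at a point $y$ where $w\ne0$, take the real covector $\eta=N^{-1}|w|^{-2}\im(\nabla w,w)$. The Cauchy--Schwarz inequality gives
$$|\nabla_{f_j}w-ic_jw|\ge N|\sigma_{f_j}(y,\eta)-\sigma_{f_j}(\zeta)|\,|w|.$$
Note that (\ref{pt}) holds even where the $f_j$ fail to span the tangent plane.

The map $u\mapsto(\Delta^7\curl u,\ \text{harmonic part of }u)$ identifies the complexification of $V^{15}$ with a Hilbert space $\HH$. This is the orthogonal sum of the mean-zero $L_2$ functions and the harmonic fields, and we write $(\cdot,\cdot)$ and $\|\cdot\|$ for its inner product and norm. By (\ref{curlL}),
$$L_j=X_j+K_j\quad\text{on }\HH,$$
where $K_j$ is bounded and $X_j$ is skew-adjoint. It acts as $-\nabla_{f_j}$ on the first summand and as $0$ on the second.

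Let $\mathcal D$ be the intersection of the domains of the $X_j$. Smooth elements are dense in $\mathcal D$ by Friedrichs' lemma. Consider on $\mathcal D$ the closed form
$$\mathfrak s(u,w)=N^{-1}\sum_j\big((X_j+ic_j)u,(X_j+ic_j)w\big),$$
and let $\mathsf S$ be the associated self-adjoint operator. Fix coordinates near $x_*$ in which the area form is standard. For a function $v$ on $\R^2$ put
$$v^{N,\zeta}(y)=\sqrt N\,e^{iN\xi\cdot y}\,v\big(\sqrt N(y-x)\big).$$

\begin{lem}\label{osc}
As $(N,\zeta)\to(\infty,\zeta_*)$, the first two min-max values of $\mathsf S$ converge to numbers $0<\lambda_1<\lambda_2$. There is $v_0\in C_c^\infty(\R^2)$ of unit $L_2$ norm such that, for $(N,\zeta)$ near $(\infty,\zeta_*)$, the normalized ground state $w$ of $\mathsf S$ lies in the first summand and satisfies $|\int w\,\overline{v_0^{N,\zeta}}|\ge1/2$. $\Box$
\end{lem}

\begin{proof}
Constants and harmonic fields are eigenvectors with eigenvalue $|c|^2/N\to\infty$. We may therefore study the form on $L_2(M)$ instead of $\HH$.

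Suppose that $\|w\|=1$ and $\mathfrak s(w,w)\le C$. Let $0\le\chi\le1$ be a cutoff equal to $1$ near $x_*$ and supported in the part of the chart where the $f_j$ span. By (\ref{pt}), $\|(1-\chi)w\|\to0$. Also $\mathfrak s(\chi w,\chi w)\le\mathfrak s(w,w)+o(1)$.

Write $\chi w=v^{N,\zeta}$. In the variable $p=\sqrt N(y-x)$, the function $N^{-1/2}(\nabla_{f_j}-ic_j)(\chi w)$ corresponds to
\begin{equation}\label{resc}
f_j(y)\cdot\nabla v+i\sqrt N\,\xi\cdot\big(f_j(y)-f_j(x)\big)v .
\end{equation}
By (\ref{pt}), $|p|v$ is bounded in $L_2$. By (\ref{resc}), so is $\nabla v$. Hence the functions $v$ are precompact in $L_2(\R^2)$. Along a convergent sequence, (\ref{resc}) converges weakly to $i\ell_j$ applied to the limit, where
$$\ell_j=-if_j(x_*)\cdot\nabla_p+\xi_*\cdot Df_j(x_*)p .$$
Lower semicontinuity bounds the limits of the min-max values from below by those of $\sum\ell_j^2$. Test functions $v^{N,\zeta}$ with $v\in C_c^\infty$ give the opposite bound.

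The symbols of the $\ell_j$ are the linear forms $d\sigma_{f_j}(\zeta_*)$, which span the dual of $\R^4$. Thus $\sum\ell_j^2$ is the Weyl quantization of a positive definite quadratic form. By Williamson's normal form it is unitarily equivalent to a sum of two one-dimensional harmonic oscillators. Its lowest eigenvalue is therefore positive and simple. By the same compactness, the rescaled ground states converge, up to phase, to its ground state. Choose $v_0$ close to the latter.
\end{proof}

\subsection{A rank-one projector preserving $F$}
Put $Z_j=L_j+ic_j$. The operator $-N^{-1}\sum Z_j^2$ corresponds to the form
$$\mathfrak a(u,w)=-N^{-1}\sum_j(Z_ju,Z_j^*w),\qquad u,w\in\mathcal D .$$
Since $-Z_j^*=X_j+ic_j-K_j^*$, we have
\begin{equation}\label{rel}
|\mathfrak a(u,w)-\mathfrak s(u,w)|\le CN^{-1/2}\|(\mathsf S+1)^{1/2}u\|\,\|(\mathsf S+1)^{1/2}w\| .
\end{equation}
For large $N$ the form $\mathfrak a$ is thus closed and sectorial, and $\mathfrak a+1$ is coercive. Let $\mathsf A$ be its operator \cite[Ch.~VI]{Ka}.

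Put $r_0=\frac12\min(\lambda_1,\lambda_2-\lambda_1)$. Let $\Lambda$ be the union of the circle $|z-\lambda_1|=r_0$ and the segment $[-1,\lambda_1-r_0]$. Shrink $\ZZ$ and take $N\ge N_0$, so that Lemma~\ref{osc} applies and $\Lambda$ is at distance at least $r_0/2$ from the spectrum of $\mathsf S$. By (\ref{rel}),
$$\mathsf A-z=(\mathsf S+1)^{1/2}\big[(\mathsf S-z)(\mathsf S+1)^{-1}+O(N^{-1/2})\big](\mathsf S+1)^{1/2}.$$
For large $N_0$, the resolvent of $\mathsf A$ therefore exists on $\Lambda$ and differs from that of $\mathsf S$ by $O(N^{-1/2})$.

Let $\Pi_{N,\zeta}$ be the Riesz projector of $\mathsf A$ for the circle. It is within $O(N^{-1/2})$ of the ground-state projector of $\mathsf S$. So it has rank one and does not vanish on the exact fields. It is norm-continuous in $(N,\zeta)$, since the forms have a common domain and depend continuously on the parameters. The modes are complete among exact fields, so we can choose a mode $f$ with
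$$\Pi_{N_0,\zeta_*}f\ne0 .$$
This choice depends only on $f_1,\dots,f_m$ and $\zeta_*$.

\begin{lem}\label{rk}
Let $F$ be as in Proposition~\ref{wp}, complexified. Then $F$ contains the range of $\Pi_{N,\zeta}$ for all $N\ge N_0$ and $\zeta\in\ZZ$. $\Box$
\end{lem}

\begin{proof}
Let $P_F$ be the orthogonal projector of $\HH$ onto $F$. We have $(1-P_F)e^{tL_j}P_F=0$ and $\|e^{tL_j}-e^{tX_j}\|=O(t)$. Hence $(1-P_F)e^{tX_j}P_F=O(t)$. Taking adjoints, we get $\|[P_F,e^{tX_j}]\|=O(t)$. Thus $P_F$ preserves the domain of each $X_j$, and
$$\mathcal D=(\mathcal D\cap F)\oplus(\mathcal D\cap F^\perp).$$
The operator $Z_j$ maps the first summand into $F$, and $Z_j^*$ maps the second into $F^\perp$. So $\mathfrak a(u',u'')=0$ for $u'$ in the first and $u''$ in the second.

Suppose that $(\mathsf A+1)u\in F$, and decompose $u=u'+u''$. Testing against $u''$ gives $\mathfrak a(u'',u'')+\|u''\|^2=0$, whence $u''=0$. Thus $(\mathsf A+1)^{-1}$ preserves $F$. By the Neumann series and analytic continuation along $\Lambda$, so does $(\mathsf A-z)^{-1}$ for $z\in\Lambda$, and hence so does $\Pi_{N,\zeta}$.

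The restrictions $\Pi_{N,\zeta}|_F$ form a norm-continuous family of projections over the connected set $[N_0,\infty)\times\ZZ$. Their rank is constant. It equals one at $(N_0,\zeta_*)$, because $f\in F$.
\end{proof}

\subsection{Concentration of the ground states}
\begin{proof}[Proof of Proposition~\ref{wp}]
Fix $\zeta\in\ZZ$. Let $u=u_N$ span the range of $\Pi_{N,\zeta}$, normalized by $\|u\|_0=1$. It belongs to the complexification of $F$ by Lemma~\ref{rk}. The vector $u/\|u\|$ is close to a ground state of $\mathsf S$, so Lemma~\ref{osc} and integration by parts give
$$\|u\|_{15}\le C\Big|\int\Delta^7\curl u\ \overline{v_0^{N,\zeta}}\Big|\le CN^{15}.$$
By interpolation, $\|u\|_s\le CN^s$ for $0\le s\le15$.

Let $Y_j=N^{-1/2}Z_j$ act on all vector fields by (\ref{L}). The eigenvalue equation reads $-\sum Y_j^2u=zu$ with $|z|\le C$. Write $Y^\alpha$ for a product of $|\alpha|$ operators $Y_j$. We claim that, for integers $s\ge0$,
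\begin{equation}\label{words}
\|Y^\alpha u\|_s\le CN^s\qquad\text{if }|\alpha|+s\le13 .
\end{equation}
We argue by induction on $|\alpha|$. The symmetric part of $Y_j$ in $H^s$ is bounded uniformly in $N$, so
$$\sum_j\|Y_jw\|_s^2\le C\Big(\Big\|\sum_jY_j^2w\Big\|_s\|w\|_s+\|w\|_s^2\Big),\qquad w\in H^{s+2}.$$
Apply this to $w=Y^\alpha u$, where $|\alpha|+1+s\le13$. We have
$$\sum Y_j^2w=-zw+\Big[\sum Y_j^2,Y^\alpha\Big]u.$$
Now $[Y_i,Y_j]=N^{-1}[L_i,L_j]$, and every iterated bracket of the $L_j$ is a covariant derivative plus an operator of order $0$. Move these brackets to the left. The commutator term becomes a sum, with bounded coefficients, of terms $N^{-1}DY^\beta u$, where $D$ is a fixed operator of order $1$ and $|\beta|\le|\alpha|$. By the induction hypothesis in $H^{s+1}$, these terms are $O(N^s)$ in $H^s$. This proves (\ref{words}).

The local operators $\tilde Y_j=N^{-1/2}(-\nabla_{f_j}+ic_j)$ differ from $Y_j$ by $N^{-1/2}$ times operators of order $0$. Brackets of the latter with the $L_i$ again have order $0$. Moving them to the left, we obtain $\|\tilde Y^\alpha u\|_0\le C$ for $|\alpha|\le13$. Thirteen applications of (\ref{pt}) now give
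\begin{equation}\label{conc}
\|\dist(\cdot,x)^{13}u\|_0\le CN^{-13/2}.
\end{equation}
If $\chi$ vanishes near $x$, then $\|\chi u\|_2\le C\|\chi u\|_0^{1/3}\|\chi u\|_3^{2/3}\le CN^{-1/6}$. This is ii).

By (\ref{conc}), $|u|^2\to\delta_x$. Extend $\xi$ to a smooth $1$-form. The $f_j$ span near $x$ and $\|\tilde Y_ju\|_0\le C$, so $N^{-1}\nabla u-i\xi\otimes u\to0$ in $L_2$ near $x$. Taking the trace and using $\divv u=0$, we get $\xi(u)\to0$ in $L_2$. This proves i).
\end{proof}

\section{Steady controlled directions: a controllability criterion}\label{criterion}

\begin{thm}[controllability via simple covectors]\label{crit}
Let $f_1,\dots,f_m$ be smooth steady fields. Suppose that two orthogonal covectors at a point $x_*$ of nonzero curvature are simple for them. Then there are modes $f',f''$ such that $f_1,\dots,f_m,f',f''$ control $M$. $\Box$
\end{thm}

We first record how the dual flows transport regularity. The flow of a field $h$ is denoted by $e^{th}$.

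\begin{lem}\label{reg}
Let $h$ be smooth and divergence-free, let $\mu\in V^{-1}$, and let $\vartheta_t\in L_2$ be the stream function of $e^{tL_h^*}\mu$. Suppose that $\vartheta_0\in H^k_{\rm loc}(U)$ for an open set $U$ and an integer $k\ge0$. Then $\vartheta_t-\vartheta_0\circ e^{th}\in H^{k+1}_{\rm loc}(e^{-th}U)$, with bounds locally uniform in $t$. $\Box$
\end{lem}

\begin{proof}
Formula (\ref{curlL}) gives $L_h^*J\nabla\vartheta=J\nabla(h\vartheta)+P(\vartheta\nabla\curl h)$. Also, $L_h^*$ maps harmonic fields to smooth ones. Hence
$$\vartheta_t=\vartheta_0\circ e^{th}+\int_0^t(K\vartheta_s+b_s)\circ e^{(t-s)h}\,ds,$$
where $b_s$ is smooth and $K$ is pseudodifferential of order $-1$. This settles $k=0$. For $k\ge1$, the assertion for $k-1$ gives $\vartheta_s\in H^k_{\rm loc}(e^{-sh}U)$. The pseudolocality of $K$ then gives the assertion for $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{crit}]
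Let $f',f''$ be the modes which Proposition~\ref{wp} provides for the two covectors. Fix $\nu\ge0$. By Proposition~\ref{dual}, it suffices to show that $\CC^*=\{0\}$. Proposition~\ref{lie} and (\ref{def}) give
\begin{equation}\label{pos}
\langle\Def\mu,h\otimes h\rangle\ge0\qquad\text{for }\mu\in\CC^*,\ h\in\EE\cap V^4 .
\end{equation}

\emph{Step 1. There is a neighborhood $U_0$ of $x_*$ on which $\Def\mu=0$ for all $\mu\in\CC^*$.}

By Proposition~\ref{lie}, the space $F=\EE\cap V^{15}$ satisfies the assumptions of Proposition~\ref{wp} for both covectors. Take $U_0$ small, and suppose first that $\mu$ is $C^1$ on $U_0$. Apply (\ref{pos}) to $\re u_N$ and $\im u_N$, and add the results. Since $\Def\mu\in H^{-2}$ and $H^2$ is an algebra, property ii) of the packets makes the contribution from outside a neighborhood of $x$ tend to zero. Property i) then gives $\Def\mu(e,e)\ge0$.

Using both covectors, we find at each $x\in U_0$ an open arc of unit vectors $e$ with $\Def\mu(e,e)\ge0$ and $\Def\mu(Je,Je)\ge0$. The sum of these numbers is the trace, which is zero. So the quadratic form $\Def\mu$ vanishes on an arc, and hence identically.

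Now let $\mu\in\CC^*$ be arbitrary. We may assume that $f_1,f_2$ are independent near $\overline{U_0}$. For a smooth probability density $\rho$ supported near $0\in\R^2$, put
$$\mu_\rho=\int\rho(t)\,e^{t_2L_2^*}e^{t_1L_1^*}\mu\,dt\in\CC^* .$$
Suppose that the stream function $\vartheta$ of $\mu$ is $H^k$ near $\overline{U_0}$. By Lemma~\ref{reg}, the stream function of $\mu_\rho$ differs there by an $H^{k+1}$ function from
$$y\mapsto\int\rho(t)\,\vartheta(e^{t_1f_1}e^{t_2f_2}y)\,dt .$$
This function is smooth there, because $t\mapsto e^{t_1f_1}e^{t_2f_2}y$ is a local diffeomorphism. Four such averagings produce an element of $\CC^*$ which is $C^1$ on $U_0$ and is as close to $\mu$ in $V^{-1}$ as we wish. Step 1 follows.

\emph{Step 2. The closed span $W$ of $\CC^*$ in $V^{-1}$ is finite-dimensional and consists of smooth fields.}

Take a disc $U$ with $\overline U\subset U_0$ on which the curvature does not vanish. By Step 1 and (\ref{HB}),
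\begin{equation}\label{loc}
P\divv\Sigma\in\EE\quad\text{for every smooth symmetric tensor $\Sigma$ supported in }U .
\end{equation}
Call such a $\Sigma$ \emph{admissible} if it is traceless and $\divv\Sigma$ is orthogonal to the harmonic fields. Then $\divv\Sigma=\nabla p+J\nabla\psi$. The tensor $J\Sigma$ is also symmetric, and $\divv J\Sigma=J\nabla p-\nabla\psi$. By (\ref{loc}), the fields $h=J\nabla\psi$ and $h'=J\nabla p$ belong to $\EE$.

Outside the support of $\Sigma$ we have $h=-\nabla p$ and $h'=-Jh$. So $h\otimes h+h'\otimes h'-|h|^2\mathrm{Id}$ is supported in $U$, and (\ref{loc}) gives $B(h,h)+B(h',h')\in\EE$. Both summands lie in $\CC$, so $B(h,h)\in\EE$. By Proposition~\ref{lie}, $W$ is invariant under $e^{tL_h^*}$.

We claim that these fields $h$ span $T_xM$ at every $x\notin\overline U$. Suppose that a vector $e\ne0$ at $x$ is orthogonal to all of them. Let $G$ be the derivative along $e$ of the Green function with respect to its pole $x$. It is harmonic off $x$ and unbounded near $x$. Our assumption says that $\langle\nabla G,\divv\Sigma\rangle=0$ for all admissible $\Sigma$.

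By linear algebra, there is a harmonic field $\eta$ such that $Y=\nabla G+\eta$ is orthogonal to $\divv\Sigma$ for all traceless symmetric $\Sigma$ supported in $U$. Since also $\divv Y=\curl Y=0$ off $x$, the field $Y$ is parallel on $U$. It vanishes on $U$ because the curvature does not. But $Y$ is dual to the real part of a holomorphic $1$-form on $M\setminus\{x\}$, so it vanishes on all of $M\setminus\{x\}$. This contradicts the singularity of $G$ and proves the claim.

Let $\Omega$ be the largest open set on which all elements of $W$ are smooth. They are Killing fields on $U_0$, so $\Omega\supset\overline U$. By Lemma~\ref{reg}, $\Omega$ is invariant under the flows $e^{th}$. By the claim it has no boundary point, so $\Omega=M$. The closed graph theorem and Rellich's theorem now give $\dim W<\infty$.

\emph{Step 3. Conclusion.}

Suppose that $\Def\mu\ne0$ at some point, for some $\mu\in\CC^*$. Being traceless, it has a negative direction. So $\Def\mu(J\nabla y_1,J\nabla y_1)<0$ on some disc, for a suitable coordinate function $y_1$. For any cutoff $\chi\not\equiv0$ in this disc and large $N$, the field $h=J\nabla(\chi\cos Ny_1)$ satisfies $\langle\Def\mu,h\otimes h\rangle<0$.

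Take $\dim W+1$ such fields with disjoint supports. A nonzero combination of them is annihilated by $W$, and so belongs to $\EE$. This contradicts (\ref{pos}).

Thus every $\mu\in\CC^*$ is a Killing field on $M$. A nonzero Killing field has only isolated zeros, of index $1$, which is impossible in genus $\ge2$. Hence $\CC^*=\{0\}$.
\end{proof}

\section{Surfaces which require many modes}\label{lower}

\begin{thm}[lower bound]\label{low}
For every $n\ge5$ there is an analytic surface of negative curvature and of genus $\gamma_n=1+(n-4)2^{n-3}$ with the following property. Whichever $n-1$ modes are forced, there is a mode $f$ such that every trajectory starting at rest satisfies $\langle u(t),f\rangle=0$, for all controls, all $t$ and all $\nu\ge0$. In particular, fewer than $n$ modes never control this surface. $\Box$
\end{thm}

\begin{proof}
Take a right-angled hyperbolic $n$-gon and the group $\mathcal G=(\mathbb Z/2)^n$, with generators $s_1,\dots,s_n$. Take one copy of the polygon for each $g\in\mathcal G$, and glue the copies $g$ and $gs_i$ along their $i$-th sides. Four copies meet at each vertex. The result is a closed connected hyperbolic surface, oriented by the parity of $g$, on which $\mathcal G$ acts faithfully by isometries. Its Euler characteristic is $2^n-n2^{n-1}+n2^{n-2}$, so its genus is $\gamma_n$.

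We now make the spectrum simple while keeping the symmetry, by the usual perturbation argument (compare \cite{Uh,Ze}). Let $\mathcal B$ consist of the functions $e^{\Delta}b$ with $b\in L_2$ invariant under $\mathcal G$, normed by $\|b\|_{L_2}$. This is a Banach space of analytic functions, dense among the invariant continuous ones. For $a\in\mathcal B$, multiply the metric by $e^a$. The set of $a$ for which the first $k$ positive eigenvalues of $-\Delta$ are simple is open. We show that it is dense.

Let $\lambda>0$ be a multiple eigenvalue. Its eigenspace has an orthonormal basis on which $\mathcal G$ acts by signs. Let $\varphi,\psi$ be two elements of this basis. The function $\varphi^2-\psi^2$ is invariant, and it is nonzero by analyticity. Choose $b\in\mathcal B$ with $\int b(\varphi^2-\psi^2)\ne0$.

Along $a+tb$, the derivatives of the eigenvalue branches issuing from $\lambda$ are the eigenvalues of the form $w\mapsto-\lambda\int bw^2$ on the eigenspace \cite[Ch.~VII]{Ka}. They are not all equal, so $\lambda$ splits for small $t\neq0$. Finitely many such steps prove density. By Baire's theorem there are arbitrarily small $a$ for which the whole spectrum is simple. Fix one for which the curvature is still negative.

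Every mode $f$ now satisfies $g_*f=\pm f$ for all $g\in\mathcal G$. The signs of $n-1$ modes define a homomorphism $\mathcal G\to\{\pm1\}^{n-1}$, whose kernel contains some $g\ne1$. The system (\ref{ns}) commutes with isometries, so uniqueness gives $g_*u(t)=u(t)$ for trajectories starting at rest. The isometry $g$ acts nontrivially on exact fields, so $g_*f=-f$ for some mode $f$. This mode is orthogonal to $u(t)$.
\end{proof}

\section{Controllability on an arbitrary analytic surface of genus $\ge2$}\label{upper}

Let $\tilde M$ be the universal cover of $M$ and $\Gamma_M$ its deck group. Denote by $d(M)$ the largest index of $\Gamma_M$ in a discrete group of isometries of $\tilde M$. Then
\begin{equation}\label{hur}
d(M)\le168(\gamma-1).
\end{equation}
Indeed, such a group also preserves the complete hyperbolic metric in the conformal class of $\tilde M$. Its orientation-preserving subgroup is Fuchsian and has co-area at least $\pi/21$ \cite{Sie}, whereas $\Gamma_M$ has co-area $4\pi(\gamma-1)$.

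\begin{thm}[upper bound]\label{up}
A closed connected oriented analytic Riemannian surface $M$ of genus $\gamma\ge2$ is controlled by at most $7+\log_2d(M)<\log_2\gamma+15$ modes. $\Box$
\end{thm}

\begin{proof}
By Theorem~\ref{crit}, it suffices to make two orthogonal covectors at a point of nonzero curvature simple, using at most $5+\log_2d(M)$ modes.

\emph{Step 1. Four modes make the symbol map a finite covering over almost every value.}

Take a covector $(x,\xi)$ with $\xi\ne0$, and coordinates in which the area form is standard. For constant fields $f$, the differentials $d\sigma_f$ at $(x,\xi)$ give $d\xi_1,d\xi_2$. For traceless linear fields vanishing at $x$, they give $dx_1,dx_2$. All these fields are locally exact, so by density there are four modes whose symbol map $\sigma:T^*M\to\R^4$ has rank $4$ at $(x,\xi)$. By analyticity it has rank $4$ almost everywhere.

Let $Z\subset M$ be the proper analytic subset where these modes do not span the tangent plane. The set
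$$\{(x,\sigma(T_x^*M)):x\notin Z\}\subset M\times\mathrm{Gr}(2,4)$$
is semianalytic of dimension $2$. Its frontier, that is, its closure minus itself, therefore has dimension at most $1$ \cite{DM}. This frontier is the part of the closure lying over $Z$, so it is compact. The union $\Sigma_\infty$ of the planes occurring in it is thus a closed null subset of $\R^4$.

The map $\sigma$ is proper over the complement of $\Sigma_\infty$. Indeed, if $x_k$ tends to a point of $Z$ and $\sigma(x_k,\xi_k)$ converges, then the limit lies in $\Sigma_\infty$; here we may assume $x_k\notin Z$, since $M\setminus Z$ is dense. Away from $Z$, the map $\sigma$ is uniformly injective on the fibers of $T^*M$.

By Sard's theorem, for almost every $\zeta$ the value $\sigma(\zeta)$ is regular and lies outside $\Sigma_\infty$. Choose $\zeta$, at a point $x_0$ of nonzero curvature, so that this holds for $\zeta$ and for its rotation $\zeta'$ by a right angle. Near each of the two values, $\sigma$ is a finite trivial covering. The other sheets are described by finitely many analytic local diffeomorphisms $\kappa\ne\mathrm{id}$ with $\sigma\circ\kappa=\sigma$. Each is defined on a connected product neighborhood of $\zeta$ or of $\zeta'$.

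Say that a mode $f$ \emph{detects} $\kappa$ if $\sigma_f\circ\kappa\not\equiv\sigma_f$. Suppose that we add modes so that each $\kappa$ is detected by one of them. The corresponding analytic functions $\sigma_f\circ\kappa-\sigma_f$ are nonzero almost everywhere. After a small displacement of the orthogonal pair $\zeta,\zeta'$, both covectors are then simple for the enlarged set of modes. It remains to count the modes needed for detection.

\emph{Step 2. The sheets are of two kinds.} We claim that each $\kappa$ has one of the following properties.

(a) There is a nonzero linear differential operator $D_\kappa$, with analytic coefficients near $x_0$, such that $D_\kappa\varphi=0$ whenever the mode $J\nabla\varphi$ does not detect $\kappa$.

(b) There are an isometry $\iota\notin\Gamma_M$ of $\tilde M$ and a sign $\beta$ such that $\varphi\circ\iota=\beta\varphi$ on $\tilde M$ whenever the mode $J\nabla\varphi$ does not detect $\kappa$.

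Write $\kappa(x,\xi)=(y,\eta)$ in coordinates, and let $f=J\nabla\varphi$ be a mode which does not detect $\kappa$. Then $\xi(f(x))=\eta(f(y))$. The right-hand side is linear in $\eta$. So $T_a^2\sigma_f=0$, where $T_a$ is the pullback of $\partial/\partial\eta_a$ by $\kappa$, $a=1,2$.

Suppose that the $x$-component $w(x,\xi)$ of some $T_a$ is not identically zero. Fix $\xi$ with $w(\cdot,\xi)\not\equiv0$. Then $\varphi\mapsto T_a^2\sigma_f(\cdot,\xi)$ is a third-order operator with the nonzero principal part $\xi(J\nabla\partial_w^2\varphi)$. This gives (a).

Otherwise $x$ depends only on $y$, so $y=\iota(x)$ for a local analytic diffeomorphism $\iota$. The first four modes span at $x$ and at $y$, so $\eta$ is an invertible linear function of $\xi$. The identity above becomes
$$d(\varphi\circ\iota)=\Theta\,d\varphi,$$
where $\Theta$ is an analytic field of invertible matrices independent of $\varphi$. Thus $d(\Theta\,d\varphi)=0$. This gives (a) unless the operator $d\,\Theta\,d$ is zero. If it is zero, its second-order part shows that $\Theta$ is a scalar $\beta\neq0$, and its first-order part shows that $\beta$ is constant.

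In that case $\varphi\circ\iota=\beta\varphi+\mathrm{const}$. Let $\Delta'$ be the Laplacian of the metric pulled back by $\iota$. The eigenvalue equations for $\varphi$ and $\varphi\circ\iota$ give $d(\Delta'-\Delta)\varphi=0$. This gives (a) unless $\iota$ is a local isometry.

A local isometry of a complete simply connected analytic manifold extends to a global one \cite[Ch.~VI, \S6]{KN}. So $\iota$ lifts and extends to an isometry of $\tilde M$. The constant $\varphi\circ\iota-\beta\varphi$ solves the eigenvalue equation and is therefore zero. By analyticity, $\varphi\circ\iota=\beta\varphi$ on all of $\tilde M$. Applying this to one of the first four modes and comparing suprema, we get $\beta=\pm1$. If $\iota$ belonged to $\Gamma_M$, then $\kappa$ would preserve the fibers of $T^*M$, on which $\sigma$ is injective near $x_0$. Then $\kappa$ would be the identity. So (b) holds.

\emph{Step 3. One mode detects all sheets of kind (a).}

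Differential operators whose coefficients are meromorphic germs at $x_0$ form a Noetherian domain. It satisfies the Ore condition \cite[Ch.~2]{MR}, so the finitely many $D_\kappa$ have a nonzero common left multiple $D$. Suppose that every nonconstant eigenfunction is annihilated by some $D_\kappa$. Then $D$ annihilates all of them on a fixed small disc free of poles. By completeness it annihilates all smooth functions there, which is absurd. So some mode detects all these sheets at once.

\emph{Step 4. At most $\log_2d(M)$ modes detect all sheets of kind (b).}

Let $\varphi_1,\dots,\varphi_4$ be the stream functions of the first four modes. Let $\Gamma_0$ be the group of isometries $\iota$ of $\tilde M$ with $\varphi_j\circ\iota=\beta(\iota)\varphi_j$ for $j\le4$, where $\beta(\iota)$ is a common sign. It contains $\Gamma_M$ and all the isometries in (b). It is a closed subgroup of the isometry group. A Killing field annihilating all the $\varphi_j$ vanishes off the preimage of $Z$, so $\Gamma_0$ is discrete. Hence $[\Gamma_0:\Gamma_M]\le d(M)$.

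If $\Gamma_k\ne\Gamma_M$, pick $\iota\in\Gamma_k\setminus\Gamma_M$. Some point and its image under $\iota$ project to different points of $M$. By completeness there is a nonconstant eigenfunction $\varphi$ with $\varphi\circ\iota\ne\beta(\iota)\varphi$. Add the mode $J\nabla\varphi$ and put
$$\Gamma_{k+1}=\{\iota'\in\Gamma_k:\varphi\circ\iota'=\beta(\iota')\varphi\}.$$
This is a proper subgroup of $\Gamma_k$ containing $\Gamma_M$. The index of $\Gamma_M$ is at least halved at each step, so we reach $\Gamma_M$ after at most $\log_2d(M)$ steps. All sheets of kind (b) are then detected.

The second inequality in the theorem follows from (\ref{hur}).
\end{proof}

\begin{corollary}[logarithmic law]
The inequalities (\ref{law}) hold. In particular, $m(\gamma)/\log_2\gamma\to1$ as $\gamma\to\infty$. $\Box$
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{up}. For $\gamma\ge\gamma_5=5$, take $n$ with $\gamma_n\le\gamma<\gamma_{n+1}$. Then $2^{n-3}\le\gamma\le(n-3)2^{n-2}$, so $\gamma\le2^{n-2}\log_2\gamma$. By Theorem~\ref{low}, $m(\gamma)\ge n$.
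\end{proof}

\begin{remark}
Seven modes suffice for every analytic $M$ with $d(M)=1$, that is, whenever $M$ is not a Riemannian covering of a smaller orbifold. $\Box$
\end{remark}

\section{NS/Euler system on a smooth surface: forcing harmonic fields}\label{smooth}

The harmonic fields form a space of dimension $2\gamma$ whatever the metric. Unlike an eigenspace in Theorem~\ref{low}, it cannot be split by perturbation, and a single element of it can break many symmetries.

\begin{thm}[eight controls]\label{eight}
A closed connected oriented smooth Riemannian surface of genus $\ge2$ is controlled by at most five harmonic fields and three modes. $\Box$
\end{thm}

\begin{proof}
Regard $M$ as a Riemann surface, and identify covectors with vectors by the metric. The harmonic fields are dual to the real parts of the holomorphic $1$-forms. These forms have no common zero, and the canonical map is at most two-to-one \cite[Ch.~III]{FK}.

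Choose holomorphic forms $\alpha_1,\alpha_2$ without common zeros. Their real and imaginary parts give four harmonic fields, with the proper symbol map
$$\sigma(w)=(\alpha_1(w),\alpha_2(w))\in\mathbb C^2 .$$
Take a point $x$ of nonzero curvature at which the nonconstant function $\alpha_1/\alpha_2$ is unramified. Then $\sigma$ is a local diffeomorphism at every nonzero $w\in T_xM$. Let $x_1,\dots,x_k$ be the other points where $\alpha_1/\alpha_2$ takes the same value. The fiber of $\sigma$ through $w$ is $\{w,\kappa_1w,\dots,\kappa_kw\}$, for certain complex linear isomorphisms $\kappa_i:T_xM\to T_{x_i}M$.

For a field $f$, consider the real linear functionals $l_i^f(w)=\sigma_f(w)-\sigma_f(\kappa_iw)$ on $T_xM$. If $l_i^f=0$ for all harmonic $f$, then $x$ and $x_i$ have the same image under the canonical map. This happens for at most one $i$. A generic fifth harmonic field has $l_i^f\ne0$ for all the other indices. For the exceptional index, if there is one, some mode has $l_i^f\ne0$, by completeness.

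Choose $w$ so that none of these finitely many nonzero functionals vanishes at $w$ or at $Jw$. Then $w$ and $Jw$ are simple for our at most six steady fields. Theorem~\ref{crit} supplies the last two modes.
\end{proof}

\begin{remark}
Three questions remain open: whether the term $\log_2\log_2\gamma$ in (\ref{law}) is needed, whether Theorem~\ref{low} holds in constant curvature, and whether Theorem~\ref{up} holds for all smooth metrics. $\Box$
\end{remark}

\end{document}
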